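# Non asymptotic efficiency for stable LTI state space models with Cramér–Rao and Le Cam

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ steps of a stable $d$-dimensional linear time-invariant (LTI) system, driven by Gaussian noise with an arbitrary nonsingular covariance. Let $\kappa(A)$ be the maximum over the unit circle of the sum of the Poisson kernels of the eigenvalues of the dynamics $A$. This number involves neither the eigenvectors nor the noise.

Once $N$ exceeds a large multiple of $\kappa(A)\log^2(2d)$, one explicit estimator attains the Cramér–Rao risk in every seminorm, with a constant arbitrarily close to one. This risk is also the local minimax risk. When the noise covariance is known and the stationary covariance is nearly constant over the parameter class, the trajectory is moreover sandwiched, in the sense of Le Cam, between two Gaussian observations of $A$ with nearly equal noise levels.

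Conversely, if $d\ge3$ and $N$ is much smaller than $\kappa(A)/\log(2d)$, then $A$ lies in a family of matrices with the same eigenvalues on which no estimator approaches the Cramér–Rao risk. Least squares can need order $d^2$ observations when $\kappa(A)$ has order $d$.

## 1. Introduction

### 1.1. Statement of the problem

The data $x_1,\dots,x_N\in\mathbb R^d$ are generated by
$$x_{t+1}=Ax_t+B\varepsilon_t,\qquad x_0=0. \tag{1.1}$$
The $\varepsilon_t$ are independent $\mathcal N(0,I)$ vectors and $B$ is invertible. The matrix $A$ is *stable*: its spectral radius $\rho$ is less than one. The least squares estimator and the stationary covariance are
$$\hat A_{\rm LS}=\Big(\sum_{t<N}x_{t+1}x_t^*\Big)\Sigma^{-1},\qquad \Sigma=\sum_{t<N}x_tx_t^*,\qquad \Gamma=\Gamma(A)=\sum_{t\ge0}A^tBB^*A^{*t}.$$
For a seminorm $\|\cdot\|$ on $d\times d$ matrices, a class $\mathcal C$ and a fixed $B$, define
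$$\mathcal E(\hat A,A)=\mathbb E_A\|\hat A-A\|^2,\qquad \mathcal E(\mathcal C)=\inf_{\hat A}\sup_{A\in\mathcal C}\mathcal E(\hat A,A).$$

Throughout, $Z$ is a $d\times d$ matrix of independent standard normal variables. The stationary Fisher information per observation is $\Gamma\otimes(BB^*)^{-1}$. We therefore call
$$\mathcal R_N(A)=\frac1N\,\mathbb E\|BZ\Gamma^{-1/2}\|^2$$
the *Cramér–Rao risk*. For the Frobenius norm it equals $\operatorname{tr}(BB^*)\operatorname{tr}(\Gamma^{-1})/N$.

For a fixed system and $N\to\infty$, the model is locally a Gaussian shift and $\mathcal R_N$ is the optimal risk. We ask how large $N$ must be for these statements to hold. The answer is expressed through the eigenvalues $\lambda_1,\dots,\lambda_d$ of $A$:
$$\kappa_A(z)=\sum_{j=1}^d\frac{1-|\lambda_j|^2}{|z-\lambda_j|^2},\qquad \kappa=\kappa(A)=\max_{|z|=1}\kappa_A(z).$$
Each summand has mean one on the circle and maximum $(1+|\lambda_j|)/(1-|\lambda_j|)$. Hence
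$$d\vee\frac{1+\rho}{1-\rho}\le\kappa(A)\le d\,\frac{1+\rho}{1-\rho}. \tag{1.2}$$
The upper bound is attained when all eigenvalues coincide. The lower bound gives the correct order for the eigenvalues $\rho e^{2\pi ij/d}$.

### 1.2. Discussion of the related literature

- Djehiche and Mazhar [1] asked how the mean square risk depends on the dimension, the noise covariance and the spectrum. Their explicit lower bounds for least squares assume that $A$ is diagonalizable, and they involve the condition number of $B$ in an eigenbasis. For matrices with least singular value at least $s<1$, they identify $d^2(1-s^2)/N$ as the sharp form of the minimax lower bound. Their van Trees argument reaches this order for $N\gtrsim d^2/(1-s)^2$.

- Simchowitz et al. [2] and Jedra and Proutiere [3] bound the operator norm error of least squares under isotropic noise. The bound in [3] has the optimal order, under a sample size condition involving $\sum_t|A^t|_{S_\infty}$. For a Jordan block with eigenvalue $1/2$, that condition is exponential in $d$, whereas $\kappa=3d$.

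- The closest result is due to Zhou and Tu [4]. For long enough stable trajectories, they show that least squares has risk $\mathcal R_N$ up to a constant in Frobenius norm, and up to powers of $\log d$ in operator norm. They allow non-Gaussian noise, which we do not.

- Approximating one experiment by another goes back to Le Cam [5]. Grama and Neumann [6] obtained an asymptotic result of this kind for scalar nonparametric autoregression.

Several of our tools have earlier sources. Sums of Poisson kernels occur in the asymptotic variance formulas of Ninness and Hjalmarsson [7]. Correction by predictable weights is the online debiasing method of Deshpande et al. [8, 9], and our weights follow the golfing scheme of Gross [10]. The simulation in Section 3 is a matrix version of an argument for adaptive Gaussian composition [11]. Gaussian priors are used for random design lower bounds in [12, 13]. The first order bias of least squares is classical [14].

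### 1.3. Main contribution

Fix $\alpha\in(0,1/10]$. Our sample size condition is
$$N\ge C\alpha^{-3}\,\kappa(A)\log^2(2d/\alpha), \tag{H}$$
where $C$ is universal. It allows arbitrary Jordan structure, transient growth and conditioning of $B$. If $\rho$ is bounded away from one, it requires only order $d\log^2(2d)$ steps, although there are $d^2$ parameters. Under (H) we prove three results.

- **Attainment (Theorem 2.2).** An estimator that knows neither $A$ nor $B$ has risk at most $(1+\alpha)\mathcal R_N(A)$, simultaneously for all seminorms.
- **Gaussian comparison (Theorem 3.1).** Suppose $B$ is known and $\Gamma_-\le\Gamma(A)\le\Gamma_+$ on the parameter class. Up to $\alpha$ in total variation, the trajectory can simulate the observation $A+BZ((1-\alpha)N\Gamma_-)^{-1/2}$. It can in turn be simulated from $A+BZ((1+\alpha)N\Gamma_+)^{-1/2}$.
- **Exact local minimax risk (Theorem 4.1).** On an explicit neighbourhood of $A$, the minimax risk is $(1+O(\alpha))\mathcal R_N(A)$ for every seminorm. Corollary 4.3 deduces the constant $d^2(1-s^2)$ proposed in [1], for strict contractions and $B=I$.

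Section 5 shows that $\kappa(A)$ is the right scale and that least squares cannot replace our estimator. For $d\ge3$, every stable $A$ lies in an isospectral family on which every estimator loses a factor of order $\kappa(A)/(N\log 2d)$ in some seminorm.

In the terms of the questions in [1], the noise covariance and the eigenvectors affect the value of the risk, but not the sample size (H) at which that value is reached. Our necessary and sufficient sample sizes differ by a factor $\log^3(2d)$. We do not treat eigenvalues on or outside the unit circle.

### Frequently used notation

- $W^*$ is the conjugate transpose and $W^{\mathsf T}$ the plain transpose. Inequalities between Hermitian matrices refer to the Löwner order.
- $|\cdot|_{S_2}$ and $|\cdot|_{S_\infty}$ are the Frobenius and operator norms, and $[W]_p=(\mathbb E|W|_{S_\infty}^p)^{1/p}$.
- $\oint$ is integration against the uniform probability measure on $|z|=1$.
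- For a time interval $T$, $\hat\Gamma_T=|T|^{-1}\sum_{t\in T}x_tx_t^*$.
- $c$ and $C$ are positive universal constants that may change from line to line.

We use the equivalence of moments for seminorms of Gaussian vectors and for Gaussian polynomials of bounded degree [15].

## 2. Attaining the Cramér–Rao risk

The substitution $x_t\mapsto\Gamma^{-1/2}x_t$ preserves the eigenvalues and produces a system with
$$\Gamma=I,\qquad AA^*+BB^*=I. \tag{2.1}$$
We call these *normalized coordinates*. Set
$$G(z)=(I-zA)^{-1}B,\qquad F(z)=G(z)G(z)^*.$$

**Lemma 2.1.** *If $A$ is stable and (2.1) holds, with $B$ not necessarily square, then*
$$\oint F=I,\qquad \operatorname{tr}F(z)=\kappa_A(z),\qquad \sum_{t\ge0}A^tA^{*t}\le\kappa I.$$
*In arbitrary coordinates, the second identity reads $\operatorname{tr}(\Gamma^{-1}F(z))=\kappa_A(z)$.*

*Proof.* For $|z|=1$,
$$I-AA^*=(I-zA)+(I-zA)^*-(I-zA)(I-zA)^*.$$
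Therefore
$$F(z)=I+\sum_{t\ge1}\big(z^tA^t+\bar z^tA^{*t}\big). \tag{2.2}$$
Integration gives the first identity. Taking traces gives the second, since the spectrum is closed under conjugation. In particular $F\le\kappa I$, and Parseval's identity yields $\sum_{t\ge0}A^tA^{*t}\le\oint F^2\le\kappa I$. ∎

We now define the estimator. For a large universal constant $C_1$, let
$$\eta=\alpha/100,\qquad m=\lceil C_1\log(2d/\alpha)\rceil,\qquad n=\lfloor\eta N/m\rfloor.$$
Divide $\{0,\dots,N-1\}$ into consecutive intervals $T_0,\dots,T_{m+1}$ of lengths
$$|T_0|=mn,\qquad |T_1|=N-2mn,\qquad |T_2|=\dots=|T_{m+1}|=n.$$
Write $\hat\Gamma_j=\hat\Gamma_{T_j}$. Under (H), $\hat\Gamma_0$ and $\Sigma$ are almost surely invertible, because $(x_1,\dots,x_d)$ has a density. Put $R_0=I$, put $w_t=0$ on $T_0$, and for $j\ge1$ put
$$R_j=(I-\hat\Gamma_j\hat\Gamma_0^{-1})R_{j-1},\qquad w_t^*=\frac{x_t^*\hat\Gamma_0^{-1}R_{j-1}}{|T_j|}\quad(t\in T_j).$$
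If
$$\tfrac12\hat\Gamma_0\le\hat\Gamma_j\le\tfrac32\hat\Gamma_0\quad\text{for all }j, \tag{2.3}$$
define
$$\hat A_\alpha=\hat A_{\rm LS}+\sum_{t<N}(x_{t+1}-\hat A_{\rm LS}x_t)w_t^*.$$
Otherwise set $\hat A_\alpha=\hat A_{\rm LS}$.

The long interval $T_1$ determines the variance. Each short interval reduces the remaining influence of $\hat A_{\rm LS}$ by a constant factor.

**Theorem 2.2.** *Let $A$ be stable and $B$ invertible, and assume (H). Then, for every seminorm,*
$$\mathcal E(\hat A_\alpha,A)\le(1+\alpha)\,\mathcal R_N(A).$$

The proof uses two estimates, which are proved in Appendix A. Both are stated in normalized coordinates.

**Proposition 2.3.** *Let $T$ be a time interval, let $p\ge1$, and put $\beta=\kappa(p+\log 2d)/|T|$. Then*
$$[\hat\Gamma_T-I]_p\le C(\sqrt\beta+\beta).$$
*Consequently $|\hat\Gamma_T-I|_{S_\infty}\le eC(\sqrt\beta+\beta)$ with probability at least $1-e^{-p}$.*

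**Proposition 2.4.** *If $N\ge C\kappa\log^2(2d)$, then $[N\Sigma^{-1}]_8\le(2d)^C$.*

These estimates give an expansion that we use again in Section 3.

**Lemma 2.5.** *Under (H), there are an event $\mathcal G$ and a random variable $\zeta$ such that*
$$\mathbb P(\mathcal G^c)\le2^{-4m},\qquad 2^{-m}|\zeta|_{L_4}\le\frac{\alpha^2}{20\sqrt N},\qquad |B^{-1}(\hat A_\alpha-A)\Gamma^{1/2}|_{S_2}\le\zeta.$$
*Moreover, on $\mathcal G$,*
$$\hat A_\alpha-A=B\Big(\sum_t\varepsilon_tw_t^*+D\Big),\qquad |D\Gamma^{1/2}|_{S_2}\le2^{-m}\zeta,\qquad \sum_tw_tw_t^*\le\frac{1+\alpha/2}{N}\,\Gamma^{-1}.$$

*Proof.* The estimator is equivariant under changes of coordinates, so assume (2.1). We have $\sum_{t\in T_j}x_tw_t^*=R_{j-1}-R_j$. Whenever (2.3) holds, telescoping gives the stated decomposition with
$$D=\Big(\sum_{j=0}^{m+1}M_j\Big)\Sigma^{-1}R_{m+1},\qquad M_j=\sum_{t\in T_j}\varepsilon_tx_t^*.$$

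*The envelope.* Set
$$\zeta=\frac{3N}{n}\,|\Sigma^{-1}|_{S_\infty}\sum_j|M_j|_{S_2}.$$
This bounds $|B^{-1}(\hat A_{\rm LS}-A)|_{S_2}$.

Under (2.3), $R_j=\hat\Gamma_0^{1/2}\Pi_j\hat\Gamma_0^{-1/2}$ with $|\Pi_j|_{S_\infty}\le1$, and $N\hat\Gamma_0/2\le\Sigma\le3N\hat\Gamma_0/2$. Hence
$$|\hat\Gamma_0^{-1}R_j|_{S_\infty}\le\tfrac32N|\Sigma^{-1}|_{S_\infty},\qquad |\Sigma^{-1}R_j|_{S_\infty}\le\sqrt3\,|\Sigma^{-1}|_{S_\infty}.$$
Thus $\zeta$ bounds the error in this case as well.

Orthogonality of martingale increments gives $\mathbb E|M_j|_{S_2}^2\le Nd^2$. By equivalence of moments, the $L_8$ norm of $|M_j|_{S_2}$ is at most $Cd\sqrt N$. Proposition 2.4 and $N/n\le2m/\eta$ now give
$$\sqrt N\,|\zeta|_{L_4}\le m^2(2d/\alpha)^{C_2},$$
where $C_2$ does not depend on $C_1$. Choosing $C_1$ large proves the moment bound.

*The event.* Let $\theta=\eta/\sqrt m$. Define $\mathcal G$ by
$$|\hat\Gamma_j-I|_{S_\infty}\le\theta\quad(j=0,1),\qquad |\hat\Gamma_j-I|_{S_\infty}\le\tfrac1{10}\quad(j\ge2).$$
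Apply Proposition 2.3 with $p=c\eta^2n/\kappa$, which is at least $5m$ by (H). This gives $\mathbb P(\mathcal G^c)\le(m+2)e^{-5m}\le2^{-4m}$.

On $\mathcal G$, condition (2.3) holds and $|R_j|_{S_\infty}\le3\theta\,2^{1-j}$ for $j\ge1$. The bound on $D$ follows. Finally,
$$\sum_tw_tw_t^*=\sum_{j\ge1}\frac{R_{j-1}^*\hat\Gamma_0^{-1}\hat\Gamma_j\hat\Gamma_0^{-1}R_{j-1}}{|T_j|}\le\Big(\frac{1+6\eta}{N}+\frac{14\theta^2}{n}\Big)I\le\frac{1+34\eta}{N}I,$$
where the last step uses $mn\ge\eta N/2$. ∎

The weight $w_t$ is a function of $x_0,\dots,x_t$. The leading term can therefore be completed to an exactly Gaussian matrix, by a standard martingale argument.

**Lemma 2.6.** *For a deterministic $Q\ge0$, let $\bar w_t=w_t\mathbf 1\{\sum_{s\le t}w_sw_s^*\le Q\}$. If $Z'$ is a copy of $Z$ independent of the trajectory, then*
$$\sum_t\varepsilon_t\bar w_t^*+Z'\Big(Q-\sum_t\bar w_t\bar w_t^*\Big)^{1/2}$$
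*has the law of $ZQ^{1/2}$.*

*Proof.* After integrating over $Z'$, the characteristic function at a matrix $\Xi$ is
$$e^{-\operatorname{tr}(\Xi Q\Xi^*)/2}\;\mathbb E\prod_t\exp\Big(i\varepsilon_t^*\Xi\bar w_t+\tfrac12|\Xi\bar w_t|^2\Big).$$
The partial products form a bounded martingale of mean one. ∎

*Proof of Theorem 2.2.* With the original $B$ and $\Gamma$, define
$$\nu(M)=\|BM\Gamma^{-1/2}\|,\qquad \bar\nu^2=\mathbb E\,\nu(Z)^2=N\mathcal R_N(A). \tag{2.4}$$
Conditioning $Z$ on its component along $M$ and applying Jensen's inequality gives $\nu(M)\le\bar\nu|M|_{S_2}$.

Pass to normalized coordinates, in which the loss is $\nu(B^{-1}(\hat A_\alpha-A))^2$. Apply Lemma 2.6 with $Q=(1+\alpha/2)I/N$. By Jensen's inequality,
$$\mathbb E\,\nu\Big(\sum_t\varepsilon_t\bar w_t^*\Big)^2\le(1+\alpha/2)\,\bar\nu^2/N.$$
On $\mathcal G$ we have $\bar w_t=w_t$ for all $t$. Lemma 2.5 therefore gives
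$$\mathcal E(\hat A_\alpha,A)^{1/2}\le\bar\nu\Big(\sqrt{\tfrac{1+\alpha/2}{N}}+2^{-m}|\zeta|_{L_2}+|\zeta|_{L_4}\mathbb P(\mathcal G^c)^{1/4}\Big)\le\frac{\bar\nu}{\sqrt N}\Big(\sqrt{1+\alpha/2}+\frac{\alpha^2}{10}\Big).$$
Squaring completes the proof. ∎

## 3. Comparison with a Gaussian observation

For a positive definite $J$, consider the single observation
$$Y_J=A+BZJ^{-1/2}.$$
We say that one observation *$\alpha$-simulates* another on $\mathcal C$ if a randomized function of the first has a law within total variation distance $\alpha$ of the second, for every $A\in\mathcal C$. The function may depend on $B$ and $\mathcal C$, but not on $A$.

**Theorem 3.1.** *Fix an invertible $B$, and let $\mathcal C$ be a class of stable matrices, each satisfying (H).*

*(a) If $\Gamma(A)\ge\Gamma_->0$ on $\mathcal C$, then the trajectory $\alpha$-simulates $Y_{(1-\alpha)N\Gamma_-}$.*

*(b) If $\Gamma(A)\le\Gamma_+$ on $\mathcal C$, then $Y_{(1+\alpha)N\Gamma_+}$ $\alpha$-simulates the trajectory.*

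Consequently, for any decision problem with loss in $[0,1]$, the minimax risk from the trajectory lies between the two Gaussian minimax risks, up to $\alpha$. This covers tests, confidence sets, and error probabilities under sparsity, rank or shape constraints.

The class need not be small. When $B=I$, part (a) always applies with $\Gamma_-=I$. On the whole set $rO(d)$ with $r<1$, one can then take $\Gamma_-=\Gamma_+=(1-r^2)^{-1}I$.

The slack $1\pm\alpha$ in the sample size is part of the statement. We do not claim a small Le Cam distance to $Y_{N\Gamma}$ itself.

*Proof.* (a) Let
$$Q=(1+\alpha/2)(N\Gamma_-)^{-1},\qquad Q'=((1-\alpha)N\Gamma_-)^{-1}-Q\ \ge\ \frac{\alpha}{2N}\Gamma^{-1}.$$
With independent copies $Z',Z''$ of $Z$, output
$$Y=\hat A_\alpha+BZ'\Big(Q-\sum_t\bar w_t\bar w_t^*\Big)^{1/2}+BZ''Q'^{1/2}.$$
Let $\bar Y$ be the same expression with $\hat A_\alpha$ replaced by $A+B\sum_t\varepsilon_t\bar w_t^*$. By Lemma 2.6, $\bar Y$ has exactly the required law.

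Condition on the trajectory and on $Z'$. On $\mathcal G$, the matrices $Y$ and $\bar Y$ are Gaussian with the same covariance, and their means differ by $BD$. Their conditional total variation distance is at most
$$\tfrac12|DQ'^{-1/2}|_{S_2}\le\sqrt{N/\alpha}\;2^{-m}\zeta.$$
The unconditional distance is therefore at most $2^{-4m}+\alpha^{3/2}/20\le\alpha$.

(b) Put $H=B^{-1}A$, $J_0=(1+\alpha)N\Gamma_+$, $U_0=B^{-1}Y_{J_0}J_0$ and $x_0=0$. We generate states recursively while maintaining the following property: given $x_0,\dots,x_t$, the matrix $U_t$ has the law of $HJ_t+ZJ_t^{1/2}$.

Set $J_{t+1}=J_t-x_tx_t^*$. If this matrix is not positive definite, stop and complete the output arbitrarily. Otherwise draw a fresh $g\sim\mathcal N(0,I)$ and set
$$y=U_tJ_t^{-1}x_t+(1-x_t^*J_t^{-1}x_t)^{1/2}g,\qquad x_{t+1}=By,\qquad U_{t+1}=U_t-yx_t^*.$$
Given the past states, $y\sim\mathcal N(Hx_t,I)$. So $x_{t+1}$ follows the transition law (1.1).

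Each row of $U_t$ has covariance $x_t$ with the corresponding entry of $y$, and is independent of the other entries. Hence $U_{t+1}$ is conditionally independent of $y$. It has mean $HJ_{t+1}$ and independent rows of covariance $J_{t+1}$, so the property is maintained.

The simulation is exact until it stops. Its total variation error is thus at most the probability that $J_0-\Sigma$ is not positive definite. By Proposition 2.3, this probability is at most $\alpha$. ∎

## 4. Minimax lower bounds

Let $\mathcal N_\alpha(A)$ be the set of stable matrices $A'$ such that
$$\kappa(A')\le2\kappa(A),\qquad (1-\alpha)\Gamma\le\Gamma(A')\le(1+\alpha)\Gamma,\qquad |B^{-1}(A'-A)\Gamma^{1/2}|_{S_\infty}\le\frac5\alpha\sqrt{\frac dN}.$$

**Theorem 4.1.** *Let $A$ be stable and $B$ invertible, and assume (H). Then, for every seminorm,*
$$(1-C\alpha)\,\mathcal R_N(A)\le\mathcal E(\mathcal N_\alpha(A))\le(1+3\alpha)\,\mathcal R_N(A).$$
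*The lower bound applies to estimators that know $B$. It holds already for $N\ge C\alpha^{-3}\kappa\log(2d/\alpha)$.*

The main difficulty is that the operator norm ball in this definition can contain unstable matrices, whose Fisher information is exponentially large. The next proposition, proved in Appendix B, shows that a random perturbation avoids them with high probability.

**Proposition 4.2.** *If $N\ge C\alpha^{-3}\kappa\log(2d/\alpha)$, then*
$$\mathbb P\big(A+BZ(\alpha N\Gamma)^{-1/2}\notin\mathcal N_\alpha(A)\big)\le\alpha^2.$$

*Proof of Theorem 4.1.* By Jensen's inequality, $\mathbb E\|BZP^{1/2}\|^2$ is increasing in $P\ge0$. Thus $\mathcal R_N(A')\le\mathcal R_N(A)/(1-\alpha)$ on $\mathcal N_\alpha(A)$. The upper bound follows from Theorem 2.2, after doubling the constant in (H).

For the lower bound, use normalized coordinates and the notation (2.4). Take the prior $A'=A+BW$ with $W=Z/\sqrt{\alpha N}$. The likelihood is proportional to
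$$\exp\Big(-\tfrac12\sum_t|B^{-1}(x_{t+1}-Ax_t)-Wx_t|^2\Big).$$
Given the data $x$, the rows of $W$ are therefore independent Gaussian vectors with covariance $(\alpha NI+\Sigma)^{-1}$.

For any estimator, the posterior law of its error $L=\nu(B^{-1}(\hat A-A'))$ is that of
$$\nu\big(\mu+Z(\alpha NI+\Sigma)^{-1/2}\big),$$
where $\mu$ is a function of the data. By symmetry and convexity, $\mathbb E(L^2\mid x)$ dominates both $\nu(\mu)^2$ and the second moment obtained by setting $\mu=0$. This has two consequences.

First, equivalence of moments gives $\mathbb E(L^4\mid x)^{1/2}\le C\,\mathbb E(L^2\mid x)$.

Second, on the event $\mathcal H=\{\Sigma\le(1+3\alpha)NI\}$,
$$\mathbb E(L^2\mid x)\ge\frac{\mathcal R_N(A)}{1+4\alpha}.$$
Proposition 2.3, applied at each $A'\in\mathcal N_\alpha(A)$, and Proposition 4.2 give $\mathbb P(\mathcal H^c)\le2\alpha$.

Let $q$ be the posterior probability that $A'\notin\mathcal N_\alpha(A)$, so that $\mathbb E\sqrt q\le\alpha$. By Cauchy–Schwarz,
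$$\mathbb E\big(L^2\mathbf 1\{A'\in\mathcal N_\alpha(A)\}\mid x\big)\ge(1-C\sqrt q)_+\,\mathbb E(L^2\mid x).$$
The expectation of the right side is at least $(1-C\alpha)\mathcal R_N(A)$. The expectation of the left side is at most the maximal risk over $\mathcal N_\alpha(A)$. ∎

**Corollary 4.3.** *Let $B=I$, and let $0\le s<r<1$ satisfy $r-s\ge2\alpha(1-s)$. Let $\mathcal C_{s,r}$ consist of the matrices whose singular values all lie in $[s,r]$. If*
$$N\ge\frac{C\,d\log^2(2d/\alpha)}{\alpha^4(1-r)},$$
*then, for the Frobenius norm,*
$$(1-C\alpha)\frac{d^2(1-s^2)}{N}\le\mathcal E(\mathcal C_{s,r})\le(1+\alpha)\frac{d^2(1-s^2)}{N}.$$

*Proof.* On this class, $\kappa\le2d/(1-r)$ and $\Gamma\ge(1-s^2)^{-1}I$. Theorem 2.2 gives the upper bound.

For the lower bound, put $s'=s+\alpha(1-s)$. Every $A'\in\mathcal N_\alpha(s'I)$ satisfies
$$|A'-s'I|_{S_\infty}\le\frac5\alpha\sqrt{\frac{d(1-s'^2)}N}\le\alpha(1-s),$$
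and hence lies in $\mathcal C_{s,r}$. Apply Theorem 4.1 and use $1-s'^2\ge(1-\alpha)(1-s^2)$. ∎

## 5. Necessity of the sample size and of the correction

**Theorem 5.1.** *Let $d\ge3$, let $A$ be stable and $B$ invertible, and put $K=\kappa(A)/(N\log 2d)$. There are nonzero vectors $a,b$ and an affine family $\mathcal F\ni A$ with the following properties. All matrices in $\mathcal F$ have the same eigenvalues, and the Fisher information of the submodel $\mathcal F$ is constant. For the seminorm $\|M\|=|a^*Mb|$, every estimator satisfies*
$$\sup_{A'\in\mathcal F}\mathcal E(\hat A,A')\ge cK\,\mathcal R_N(A). \tag{5.1}$$
*If $A$ is singular, then also*
$$\sup_{A'\in\mathcal F}\frac{\mathcal E(\hat A,A')}{\mathcal R_N(A')}\ge c\,(K\wedge N). \tag{5.2}$$

The proof shows that $\mathcal R_N(A)$ is the Cramér–Rao risk of the submodel at each of its points. By (5.2), for any spectrum containing zero, no estimator satisfies the conclusion of Theorem 2.2 on all matrices with that spectrum when $C\le N\le c\kappa/\log 2d$. Adding a zero to a spectrum changes $\kappa$ only by one.

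*Proof.* We use normalized coordinates.

*Step 1: the family.* Let $z_0$ maximize $\kappa_A$. Remove one real eigenvalue or one conjugate pair, so that the remaining eigenvalues contribute at least $\kappa/2$ at $z_0$. This is possible because $d\ge3$. If $A$ is singular, remove a zero eigenvalue. Let $U$ be a corresponding real invariant subspace of $A$, of dimension one or two. Choose a unit vector $u$ with $Bu\in U$.

Let $\delta(z)$ be the distance from $z$ to $\{z_0,\bar z_0\}$. Order the remaining eigenvalues so that $\delta_j=\delta(\lambda_j)$ increases. Then
$$\kappa/2\le\sum_j2/\delta_j\le2(1+\log d)\max_j\,(j/\delta_j).$$
Hence there is $\ell>0$ such that the number $q$ of remaining eigenvalues with $\delta_j\le\ell$ satisfies
$$q/\ell\ge cKN. \tag{5.3}$$

These eigenvalues correspond to a real $A^*$-invariant subspace of $U^\perp$. Let the columns of $V$ be an orthonormal basis of it. Then $V^*A=A_VV^*$ for a $q\times q$ matrix $A_V$, and $V^*Bu=0$. Define
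$$\mathcal F=\{A_h=A+Bu\,h^*V^*:h\in\mathbb R^q\}.$$
Each $A_h$ agrees with $A$ on the invariant subspace $\ker V^*$, and induces $A_V$ on the quotient. So its eigenvalues do not depend on $h$.

The process $\xi_t=V^*x_t$ satisfies $\xi_{t+1}=A_V\xi_t+V^*B\varepsilon_t$ for every $h$, and its stationary covariance is $I$. The parameter enters the likelihood only through
$$u^*B^{-1}(x_{t+1}-Ax_t)=h^*\xi_t+u^*\varepsilon_t.$$
With $\Sigma_V=\sum_{t<N}\xi_t\xi_t^*$, the Fisher information is the constant matrix $\mathbb E\Sigma_V\le NI$.

*Step 2: many directions are poorly observed.* We claim that, for every $\sigma>0$,
$$\frac1q\,\mathbb E\operatorname{tr}(\sigma^{-2}I+\Sigma_V)^{-1}\ge\frac1{2(\sigma^{-2}+CN/K)}. \tag{5.4}$$
If $K$ is below a universal constant, this follows from Jensen's inequality. Otherwise (5.3) lets us assume that $r:=q/(4N)\ge2\ell$.

Put $\hat\xi(z)=N^{-1/2}\sum_{t<N}z^t\xi_t$ and $G_V(z)=(I-zA_V)^{-1}V^*B$. Since $A_V$ is a contraction, Lemma 2.1 gives
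$$\mathbb E|\hat\xi(z)|^2=\frac1N\sum_{k<N}|(I-z^kA_V^k)G_V(z)|_{S_2}^2\le4\kappa_{A_V}(z).$$
When $\delta(z)\ge r$, the right side is at most $32q\ell/\delta(z)^2$.

For any rotation of the $N$-th roots of unity, $\Sigma_V$ is the sum of $\hat\xi(z)\hat\xi(z)^*$ over the rotated points. Choose the rotation uniformly at random. The expected number of points with $\delta(z)<r$ is at most $Nr=q/4$. The other points contribute an expected trace of at most
$$CNq\ell/r\le C\ell N^2.$$
Thus the expected number of eigenvalues of $\Sigma_V$ above a level $y$ is at most $q/4+C\ell N^2/y$. This is at most $q/2$ for $y=4C\ell N^2/q$. By (5.3), that level is at most a constant times $N/K$, which proves (5.4).

*Step 3: conclusion.* Under the prior $h\sim\mathcal N(0,\sigma^2I)$, the posterior covariance is $(\sigma^{-2}I+\Sigma_V)^{-1}$. Take $\sigma^2=K/N$. By (5.4), some coordinate $h_i$ has Bayes risk at least $cK/N$. Set $a=B^{*-1}u$ and $b=Ve_i$. Then $a^*(A_h-A)b=h_i$ and $\mathcal R_N(A)=1/N$, which proves (5.1).

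Now let $A$ be singular, so that $A_hBu=0$. If $\tilde x_t$ is the stationary process for $A$, then $\tilde x_t+Bu\,h^*V^*\tilde x_{t-1}$ is the stationary process for $A_h$. Hence $\Gamma(A_h)=A_hA_h^*+BB^*$. The identity
$$b=A_hA^*b+B\big(B^*b-u\,h^*V^*A^*b\big),$$
together with (2.1), gives
$$N\mathcal R_N(A_h)=b^*\Gamma(A_h)^{-1}b\le(1+|h^*V^*A^*b|)^2.$$
Reduce the prior variance to $(K\wedge N)/N\le1$. The posterior covariance shrinks by at most the same factor, so the Bayes risk for $h_i$ is at least $c(K\wedge N)/N$. The prior mean of $\mathcal R_N(A_h)$ is at most $4/N$. This proves (5.2). ∎

**Proposition 5.2.** *For every even $d$ there is a system with $\rho=1/2$ and $\kappa\le3d$ such that, for the Frobenius norm and all $N\ge Cd\log^2(2d)$,*
$$\mathcal E(\hat A_{\rm LS},A)\ge c\,\frac{d^2}{N}\,\mathcal R_N(A).$$

*Proof.* Start with $A=\frac12\operatorname{diag}(I_{d/2},-I_{d/2})$ and $B=\frac{\sqrt3}2I$, so that $\Gamma=I$. Write $M=N^{-1}\sum_t\varepsilon_tx_t^*$ and $\hat\Gamma=\Sigma/N$. Since $\mathbb EM=0$,
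$$B^{-1}\mathbb E(\hat A_{\rm LS}-A)=-\mathbb E(M\hat\Gamma)+\mathbb E\big(M(\hat\Gamma-I)^2\hat\Gamma^{-1}\big).$$
Each row of $M$ has $L_2$ norm at most $\sqrt{d/N}$. Propositions 2.3 and 2.4 give $[\hat\Gamma-I]_8^2\le Cd\log(2d)/N$ and
$$[\hat\Gamma^{-1}]_4\le2+(2d)^C\,\mathbb P\big(|\hat\Gamma-I|_{S_\infty}>\tfrac12\big)^{1/8}\le C.$$
By Hölder's inequality, each entry of the remainder is at most $C(d/N)^{3/2}\log 2d$ in absolute value.

For the main term, $\mathbb E(\varepsilon_{t,i}\,x_t^*x_s\,x_{s,j})$ vanishes when $s\le t$. For $s=t+k$ with $k\ge1$, Gaussian integration by parts shows that it equals
$$\mathbf 1\{i=j\}\,\tfrac{\sqrt3}{2}\,(1-4^{-t})\,A_{ii}^{k-1}\big(A_{ii}^k+\operatorname{tr}A^k\big).$$
The trace vanishes for odd $k$, so every nonzero term has the sign of $A_{ii}$. The terms with $k=2$ give $|\mathbb E(M\hat\Gamma)_{ii}|\ge cd/N$. For $a=e_1+e_d$ and $b=e_1-e_d$, we conclude that
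$$|a^*\mathbb E(\hat A_{\rm LS}-A)b|\ge cd/N.$$

Let $\Lambda$ multiply $a$ by $\sqrt d$, divide $b$ by $\sqrt d$, and fix their orthogonal complement. For the system $(\Lambda A\Lambda^{-1},\Lambda B)$, equivariance shows that the Frobenius risk of least squares is at least $cd^4/N^2$. Its Cramér–Rao risk is
$$\frac3{4N}\operatorname{tr}(\Lambda^2)\operatorname{tr}(\Lambda^{-2})\le\frac{3d^2}N.\qquad∎$$

## Appendix A: Proof of the main probabilistic inequalities

*Proof of Proposition 2.3.* We adapt the self-bounding argument of Rudelson [16]. Put $n=|T|$. Let $\mathcal X$ be the class of Gaussian matrices $X=\sum_ig_iX_i$, with independent standard normal $g_i$, $d$ rows and any finite number of columns, such that
$$\sum_iX_iX_i^*\le nI,\qquad \sum_iX_i^*X_i\le\kappa I,\qquad \Big|\sum_iy_iX_i\Big|_{S_2}^2\le\kappa|y|^2\ \text{ for all }y. \tag{A.1}$$
These conditions bound $\mathbb EXX^*$, $\mathbb EX^*X$ and the covariance operator of $X$, respectively.

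The matrix with columns $(x_t)_{t\in T}$ belongs to $\mathcal X$. Indeed, adding the independent response to a stationary initial state can only increase these three quantities. For the stationary process, the first equals $nI$. By (2.2), the other two are Toeplitz matrices with symbols $\kappa_A\le\kappa$ and $F\le\kappa I$.

*A closure property.* If $X\in\mathcal X$, then
$$\tilde X=\kappa^{-1/2}\,[X_1X^*,\,X_2X^*,\,\dots]$$
also belongs to $\mathcal X$. The first and third conditions follow from those for $X$ and from $\sum_iX_i^*X_i\le\kappa I$. For the second, take vectors $v_j,y_i\in\mathbb R^d$. By Cauchy–Schwarz and the third condition,
$$\begin{aligned}
\sum_{i,j}v_j^*X_iX_j^*y_i
&=\sum_{a,b,t}\Big(\sum_i(X_i)_{at}\,y_{i,b}\Big)\Big(\sum_j(X_j)_{bt}\,v_{j,a}\Big)\\
&\le\kappa\Big(\sum_i|y_i|^2\Big)^{1/2}\Big(\sum_j|v_j|^2\Big)^{1/2}.
\end{aligned}$$
Taking the supremum over $(v_j)$ gives $\mathbb E|\tilde Xy|^2\le\kappa|y|^2$, as required.

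*The moment bound.* For $p\ge2$ and a random $d\times d$ matrix $Y$, write
$$\|Y\|_{(p)}=\big(d^{-1}\mathbb E\operatorname{tr}(YY^*)^{p/2}\big)^{1/p}.$$
The noncommutative Khintchine inequality [17, Section 9.8] states that, for deterministic $Y_i$,
$$\Big\|\sum_ig_iY_i\Big\|_{(p)}\le C\sqrt p\,\Big(\Big\|\big(\textstyle\sum_iY_iY_i^*\big)^{1/2}\Big\|_{(p)}+\Big\|\big(\textstyle\sum_iY_i^*Y_i\big)^{1/2}\Big\|_{(p)}\Big).$$
Let $\mu=\sup_{X\in\mathcal X}\|XX^*\|_{(p)}$. It is finite because $\mathbb E|X|_{S_2}^2\le dn$.

Let $X'$ be an independent copy of $X$. Jensen's inequality and the rotation $(X\pm X')/\sqrt2$ give
$$\|XX^*-\mathbb EXX^*\|_{(p)}\le\|XX^*-X'X'^*\|_{(p)}\le2\|XX'^*\|_{(p)}.$$
Apply the Khintchine inequality conditionally on $X$, with $Y_i=XX_i^*$. Its two sums are bounded by $\kappa XX^*$ and $\kappa\tilde X\tilde X^*$. By the closure property,
$$\|XX^*-\mathbb EXX^*\|_{(p)}\le C\sqrt{p\kappa\mu}.$$
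Thus $\mu\le n+C\sqrt{p\kappa\mu}$, so $\mu\le2n+Cp\kappa$. The centered norm is therefore at most $C(\sqrt{p\kappa n}+p\kappa)$.

Replacing $p$ by $p+2\log 2d$ turns this into the stated bound for the operator norm. It remains to control the mean. By Lemma 2.1,
$$0\le I-\mathbb E\hat\Gamma_T=\frac1n\sum_{t\in T}A^tA^{*t}\le\frac\kappa nI.\qquad∎$$

For the negative moments we need a small ball estimate. Singular values $s_1\ge s_2\ge\cdots$ are listed in decreasing order.

**Lemma A.1.** *Let $Y$ be a centered Gaussian matrix with $k$ rows such that $\mathbb P(s_k(Y)\ge1/2)\ge1/2$. For every deterministic $M$ and every $\delta>0$,*
$$\mathbb P\big(s_{\lceil k/4\rceil}(M+Y)\le\delta\big)\le\sqrt{12\delta}.$$

*Proof.* Call a matrix *$\delta$-flat* if it is within $\delta$, in operator norm, of a matrix of rank less than $k/2$. Let $Y'$ be an independent copy of $Y$, and put $Y_\varphi=Y\cos\varphi+Y'\sin\varphi$. Then
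$$\sin(\varphi_2-\varphi_1)\,Y_\psi=\sin(\varphi_2-\psi)\,Y_{\varphi_1}+\sin(\psi-\varphi_1)\,Y_{\varphi_2}.$$
Suppose that $s_k(Y_\psi)\ge1/2$ for some $\psi$. If $Y_{\varphi_1}$ and $Y_{\varphi_2}$ are both $\delta$-flat, the identity forces $|\sin(\varphi_2-\varphi_1)|\le4\delta$. The flat angles then occupy at most a fraction $4\delta$ of the circle.

The pair $(Y_\varphi,Y_{\varphi+\pi/2})$ has the law of $(Y,Y')$. Averaging over $\varphi$ gives
$$\mathbb P(Y\text{ is }\delta\text{-flat})\;\mathbb P(s_k(Y')\ge1/2)\le4\delta.$$

If both $M+Y$ and $M+Y'$ have $s_{\lceil k/4\rceil}\le\delta$, then $(Y-Y')/\sqrt2$ is $\sqrt2\delta$-flat. The square of the required probability is thus at most $8\sqrt2\,\delta\le12\delta$. ∎

*Proof of Proposition 2.4.* Let $L=\lceil4\log 2d\rceil$ and $n=\lfloor N/(66L)\rfloor$. Take $L$ consecutive groups, each made of $66$ consecutive blocks of length $n$. Let $X=n^{-1/2}[x_0,\dots,x_{N-1}]$, and let $X^{(j)}$ be its submatrix for group $j$.

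Condition on the states up to the first time of a block. The block is then a fixed matrix plus a fresh copy of $n^{-1/2}[x_0,\dots,x_{n-1}]$. By Proposition 2.3, this copy has $s_d\ge1/2$ with probability at least $1/2$. Lemma A.1 therefore applies after projection onto any subspace determined by the past.

Start with $V_0=\mathbb R^d$. Given $V_{j-1}$ of dimension $k>0$, put
$$q=\lceil k/4\rceil,\qquad \delta_j=1\wedge s_q(P_{V_{j-1}}X^{(j)}),$$
where $P_V$ denotes orthogonal projection onto $V$. Let $U_j\subset V_{j-1}$ be the span of the top $q$ left singular vectors, and set $V_j=V_{j-1}\cap U_j^\perp$. If $k=0$, set $\delta_j=1$ and $V_j=\{0\}$. Since $(3/4)^Ld<1$, we have $V_L=\{0\}$.

For every $v$,
$$\delta_j|P_{U_j}v|\le|X^*v|+|X^{(j)}|_{S_\infty}|P_{V_{j-1}^\perp}v|.$$
Induction on $j$ yields
$$|v|\le|X^*v|\prod_{j=1}^L\frac{2+|X^{(j)}|_{S_\infty}}{\delta_j}. \tag{A.2}$$

For $\delta<1$, the event $\delta_j\le\delta$ forces all $66$ projected blocks of group $j$ to have $s_q\le\delta$. By successive conditioning, its conditional probability is at most $(12\delta)^{33}$. Hence $\mathbb E\prod_j\delta_j^{-32}\le C^L$.

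Hölder's inequality and Proposition 2.3 with $p=16L$ give
$$\mathbb E\prod_j\big(2+|X^{(j)}|_{S_\infty}\big)^{32}\le C^L.$$
By Cauchy–Schwarz, the product in (A.2) has sixteenth moment at most $C^L$. Since $\Sigma=nXX^*$, we obtain
$$[N\Sigma^{-1}]_8\le(N/n)\,C^L\le(2d)^C.\qquad∎$$

## Appendix B: Proof of the localization of the prior

*Proof of Proposition 4.2.* Assume (2.1). Let $W_s$ be a matrix of independent standard Brownian motions, and put
$$A_s=A+BW_s,\qquad s_0=\frac1{\alpha N}.$$
Then $A_{s_0}$ has the law in the statement. Write $\Gamma_s,G_s,F_s$ for the objects associated with $A_s$, and let $\phi_s=\operatorname{tr}F_s$.

Let $\tau$ be the minimum of $s_0$ and the first time at which
$$\kappa(A_s)=2\kappa\quad\text{or}\quad|\Gamma_s-I|_{S_\infty}=\alpha.$$
By (1.2) and $A_s\Gamma_sA_s^*\le\Gamma_s$, the stopped process stays in a compact set of stable matrices. All coefficients below are therefore bounded. By Lemma 2.1, for $s\le\tau$,
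$$(1-\alpha)\,\kappa_{A_s}(z)\le\phi_s(z)\le3\kappa. \tag{B.1}$$

Drop the subscript $s$. Itô's formula gives $dG=zG\,dW\,G+z^2GG^{\mathsf T}G\,ds$, and hence
$$dF=zG\,dW\,F+(zG\,dW\,F)^*+\Delta\,ds,$$
where
$$\Delta=G\big(z^2G^{\mathsf T}G+(z^2G^{\mathsf T}G)^*+\phi I\big)G^*.$$
In particular,
$$-3\phi F\le\Delta\le3\phi F. \tag{B.2}$$

*Step 1: the stationary covariance.* Since $\Gamma_s=\oint F$, its drift has operator norm at most $10\kappa$. Its martingale part is
$$Y_s=\sum_{i,j}\int_0^{s\wedge\tau}(M_{ij}+M_{ij}^*)\,dW_{ij},\qquad M_{ij}=\oint zGe_ie_j^*F.$$
For a vector function $f$, we have $|\oint Gf|^2\le|\Gamma_s|_{S_\infty}\oint|f|^2$. Using $F=GG^*$, we obtain for every unit vector $v$
$$\sum_{i,j}|M_{ij}v|^2=\sum_{a,i}\Big|\oint zG_{ai}Fv\Big|^2\le|\Gamma_s|_{S_\infty}\oint\phi\,|G^*v|^2,$$
$$\sum_{i,j}|M_{ij}^*v|^2=\sum_{a,i}\Big|\oint z(v^*Ge_i)Fe_a\Big|^2\le|\Gamma_s|_{S_\infty}\oint\phi\,|G^*v|^2.$$
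Each right side is at most $3\kappa(1+\alpha)^2$. Thus $\sum_{i,j}(M_{ij}+M_{ij}^*)^2\le15\kappa I$.

The second derivative of $\operatorname{tr}e^Y$ in a symmetric direction $H$ is at most $\operatorname{tr}(e^YH^2)$. Itô's formula and Gronwall's inequality give
$$\mathbb E\operatorname{tr}e^{\lambda Y_{s_0}}\le d\,e^{15\kappa s_0\lambda^2/2}\qquad(\lambda\in\mathbb R).$$
The assumption on $N$ implies $10\kappa s_0\le\alpha/2$. Chernoff's bound then yields
$$\mathbb P(|\Gamma_\tau-I|_{S_\infty}=\alpha)\le2d\exp(-c\alpha^3N/\kappa)\le\alpha^2/3.$$

*Step 2: the eigenvalues.* By (B.2), the drift of $\phi$ is at most $3\phi^2$. Its quadratic variation has rate at most $4|FG|_{S_2}^2\le4\phi^3$. For $p\ge2$, the drift of $\phi^p$ is therefore at most $9p^2\kappa\phi^p$. Since $\phi_0\le\kappa$ and $\oint\phi_0=d$,
$$\mathbb E\oint\phi_\tau^p\le d\,\kappa^{p-1}e^{9p^2\kappa s_0}.$$

The logarithm of the Poisson kernel of $\lambda$ is Lipschitz in the angle, with constant $2/(1-|\lambda|)$. On the event $\kappa(A_\tau)=2\kappa$, it follows from (1.2) that $\log\kappa_{A_\tau}$ is $4\kappa$-Lipschitz. Integrating near its maximum and using (B.1) gives
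$$\oint\phi_\tau^p\ge\frac{c\,(1.8\,\kappa)^p}{p\kappa}.$$
Take $p=C'\log(2d/\alpha)$ with $C'$ large. The assumption on $N$ ensures that $9p\kappa s_0\le1/10$. By Markov's inequality,
$$\mathbb P(\kappa(A_\tau)=2\kappa)\le Cpd\,(e^{1/10}/1.8)^p\le\alpha^2/3.$$

*Step 3: the radius.* The standard bound $\mathbb P(|Z|_{S_\infty}>2\sqrt d+t)\le e^{-t^2/2}$ gives
$$\mathbb P\Big(|W_{s_0}|_{S_\infty}>\frac5\alpha\sqrt{\frac dN}\Big)\le e^{-9/(2\alpha)}\le\alpha^2/3.$$

Outside these three events, $\tau=s_0$ and $A_{s_0}\in\mathcal N_\alpha(A)$. ∎
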